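# Accumulation of Estimation Error in Time-Varying Nonseparable Panel Data Models without Stayers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonseparable panel data models with stationary unobservables, the structural function is identified by composing quantile–quantile maps along a chain of regressor values. This paper asks how much precision each step of the chain costs. For a chain of $m$ steps with about $N$ individuals per step and $\alpha$-Hölder densities, we show that the minimax error is $\sqrt{m/N}+mN^{-1/2-\alpha}$, truncated at one, up to a logarithmic factor. Hence, errors add in squares, as in the additive model, when $\alpha>1/2$, but eventually add linearly for every estimator when $\alpha<1/2$. The lower bound holds for every discrete design and every degree of smoothness, and additional chains reduce its linear term by at most a logarithmic factor. We also develop a tuning-free estimator that works when each pair of regressor values is observed only once.

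## 1 Introduction

This paper studies how accurately the structural function can be estimated in the model

$$
Y_{it}=g_t(X_{it},U_{it}),\qquad i=1,\dots,n,\quad t=1,2, \tag{1}
$$

where $g_t$ is strictly increasing in the scalar $U_{it}$, and $U_{i1}$ and $U_{i2}$ have the same distribution given $\mathbf X_i=(X_{i1},X_{i2})$. Ishihara (2020) identifies this model without stayers and without restricting how $g_t$ changes over time. His argument rests on the identity

$$
g_2(x_2,u)=Q_{Y_2|\mathbf X}\big(F_{Y_1|\mathbf X}(g_1(x_1,u)\mid x_1,x_2)\mid x_1,x_2\big) \tag{2}
$$

and its inverse, where $F$ and $Q$ denote distribution and quantile functions. Starting from the normalization $g_1(\bar x,u)=u$, he applies these maps alternately until every regressor value is reached.

The number of steps is irrelevant for identification, but it is large when regressors move slowly relative to their range. We ask how the best attainable precision depends on it.

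For the additive model $g_t(x,u)=u+\beta_t(x)$, the answer is known. A chain of $m$ steps with $N$ individuals each gives an error of order $\sqrt{m/N}$, and different chains can be averaged. In general, the variance is an effective resistance in the graph of regressor values (see Jochmans and Weidner, 2019). Because the delta method applies to each map (2), one might expect the same answer for model (1).

We show that the answer is different. When the conditional densities of $U_{it}$ are $\alpha$-Hölder, the minimax error on a chain is

$$
\min\left\{1,\ \sqrt{m/N}+mN^{-1/2-\alpha}\right\},
$$

up to a logarithmic factor. The sample analogue of the identification argument attains this rate. Thus, the longest usable chain has about $N^{\min\{1,1/2+\alpha\}}$ steps. If the densities are only continuous and bounded away from zero and infinity, this length is $\sqrt N$, compared with $N$ in the additive model.

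The second term cannot be averaged away. In every design, each step of the shortest chain contributes to the error, however many other chains there are. Consequently, for every finite $\alpha$, there are designs in which the additive model is estimated at rate $N^{-1/2}$ at every regressor value, while model (1) cannot be estimated uniformly consistently. This is an incidental parameter problem (Neyman and Scott, 1948) that no bias correction removes. It arises even in a transformation model with a time-varying transformation, as in Abrevaya (1999).

To our knowledge, existing estimation theory does not cover a growing number of nonparametric steps. Ishihara (2020) estimates a parametric version of (1), and Ishihara (2023) a version that is linear in the regressors. Athey and Imbens (2006) compose a fixed number of empirical distribution and quantile functions. Chen (2026) handles continuous treatments through quasi-stayers and a copula restriction. Bellégo, Benatia, and Dortet-Bernadet (2024) chain differences in means.

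Our proofs use several ideas from other fields. The upper bound uses a dyadic argument in the spirit of Peligrad and Utev (2005) and the stochastic sewing lemma of Lê (2020). The lower bound compares two priors, as in Lepski, Nemirovski, and Spokoiny (1999). It combines the Gaussian smoothing of lattices (Micciancio and Regev, 2007) with the classical fact that rotation numbers of circle maps are not additive (see Ghys, 2001). A related mechanism drives Brownian ratchets (see Sinitsyn, 2009).

Section 2 describes the setting. Section 3 analyzes the chain estimator, and Section 4 gives the lower bound. Section 5 treats designs with few individuals per pair of regressor values. Section 6 concludes, and the appendices contain all proofs.

## 2 Model and Risk

We consider discrete regressors and condition on them. We call an observed pair $v=(t,x)$ a *cell*, and write $g_v(u)\equiv g_t(x,u)$. Individual $i$ belongs to the two cells $v_{it}\equiv(t,X_{it})$. Each observed value of $\mathbf X_i$ is a *link* between two cells. The cells and links form a bipartite graph, which we assume to be connected. The reference cell is $o\equiv(1,\bar x)$.

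Our target is $g_v(0)$. Other values of $u$ are handled by shifting the outcomes in cell $o$. Fix $\alpha\ge0$ and $L<\infty$, and let $I\equiv[-2,2]$.

**Assumption M1.** *The pairs $(U_{i1},U_{i2})$ are independent across $i$. If $i$ belongs to link $e$, then both $U_{i1}$ and $U_{i2}$ have the continuous distribution function $F_e$.*

**Assumption M2.** *Each $g_v$ is continuous and strictly increasing on $\mathbb R$, and $L$-Lipschitz on $I$. Moreover, $g_o(u)=u$.*

**Assumption M3.** *On $I$, each $F_e$ has a continuous density $f_e\ge1/L$ with $\|f_e\|_{C^\alpha}\le L$.*

Here, $\|\cdot\|_{C^0}$ is the supremum norm. For $k<\alpha\le k+1$, the norm $\|f\|_{C^\alpha}$ is the sum of the supremum norms of $f,\dots,f^{(k)}$ and the $(\alpha-k)$-Hölder constant of $f^{(k)}$. The assumptions restrict neither the serial dependence of $U_{it}$ nor the relation between different $F_e$, so they allow fixed effects.

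We define the minimax risk

$$
\mathcal R_\alpha(v)\equiv\inf_{\hat g}\ \sup\ E\big[\,|\hat g-g_v(0)|\wedge1\,\big],
$$

where the supremum is over all models that satisfy Assumptions M1–M3. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\alpha,L)$.

We use the following features of the design. Let $J$ be the number of cells, and let $d$ be the largest number of individuals in a cell. Let $m(v)$ be the number of links in a shortest chain from $o$ to $v$. In the notation of Ishihara (2020), $x\in\mathcal S^t_k$ if and only if $m(t,x)\le2k+t-1$. Finally, for $h\in\mathbb R^J$ and $v\neq o$, define

$$
\mathcal E(h)\equiv\sum_{i=1}^n(h_{v_{i1}}-h_{v_{i2}})^2,\qquad \frac1{R(v)}\equiv\min\{\mathcal E(h):h_o=0,\ h_v=1\}. \tag{3}
$$

The number $R(v)$ is the effective resistance between $o$ and $v$. Taking $h$ to be the indicator of $v$ gives $R(v)\ge1/d$. In the additive model with bounded error variances, least squares on first differences has an error of order at most $\sqrt{R(v)}$.

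## 3 Estimation along a Chain

Let $o=v_0,v_1,\dots,v_m=v$ be distinct cells such that each consecutive pair is a link with at least $2N$ individuals. From each link, take two disjoint groups of $N$ individuals. Set $\hat y_0=0$, and for $j=1,\dots,m$ proceed as follows.

1. Let $K_j$ be the number of individuals in the first group of link $j$ whose outcome in cell $v_{j-1}$ is at most $\hat y_{j-1}$.
2. Let $\hat y_j$ be the $(K_j\vee1)$-th smallest outcome of the second group in cell $v_j$.

The estimator $\hat y_m$ is a sample analogue of (2). It involves no smoothing and does not use $\alpha$.

**Theorem 1.** *Under Assumptions M1–M3,*

$$
E\big[\,|\hat y_m-g_v(0)|\wedge1\,\big]\le C\sqrt{\frac mN}+C\times
\begin{cases}
mN^{-1/2-\alpha} & \text{if } 0\le\alpha<1/2,\\
mN^{-1}\log(2m) & \text{if } \alpha=1/2,\\
0 & \text{if } \alpha>1/2.
\end{cases}
$$

One step has a bias of order at most $N^{-(1+\alpha)/2}$. Adding these bounds would give $mN^{-(1+\alpha)/2}$, and Theorem 1 doubles the gain from smoothness. The reason is that the bias, as a function of the input, is the derivative of a function of order $1/N$. It therefore oscillates, and the noise from earlier links averages out most of it. The next section shows that the remainder is essentially unavoidable.

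## 4 Lower Bound

From now on, we assume that $L$ exceeds a constant that depends only on $\alpha$.

**Theorem 2.** *For every connected design, every $v\ne o$, and every $\alpha\ge0$,*

$$
\mathcal R_\alpha(v)\ge c\min\left\{1,\ \sqrt{R(v)}+\frac{m(v)}{(d\log J)^{1/2+\alpha}}\right\}.
$$

*The bound continues to hold if it is known that*

$$
g_1(x,u)=u+\beta_1(x),\qquad g_2(x,u)=W^{-1}(u+\beta_2(x)), \tag{4}
$$

*where $W$ is either the identity or one other given function.*

In model (4), the effect $g_1(x,u)-g_1(\bar x,u)$ does not depend on $u$. Hence, the bound also applies to average and quantile treatment effects in the first period, which do not depend on the normalization.

The proof uses increasing functions $A_+$, $A_-$, and $W$ that differ from the identity by small ripples of period $4\delta$ and satisfy

$$
A_\pm\big(W(y)\pm(\delta+\gamma)\big)=A_\pm(y)\pm\delta \tag{5}
$$

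for a small $\gamma>0$. Thus, a shift by $\delta$ on the scale $A_+$, followed by a shift by $\delta$ on the scale $A_-$, is exactly a shift by $2\delta+2\gamma$. When $\delta$ is slightly below the sampling error of a cell, the data cannot distinguish quarter-period shifts from whole-period shifts, which gain nothing. Each link therefore hides an amount $\gamma$, and these amounts add up along every chain.

The proof constructs a mixture of additive models and a mixture of nonadditive models within total variation distance $1/12$. Hence, a preliminary test of additivity does not solve the problem.

Theorems 1 and 2 give the minimax rate on a chain.

**Corollary 1.** *Suppose that the graph is a path with $2N$ individuals on each link, and let $m=m(v)$. If $\alpha>1/2$, then $\mathcal R_\alpha(v)$ is of exact order $\min\{1,\sqrt{m/N}\}$. If $\alpha<1/2$, then*

$$
c\min\left\{1,\sqrt{\frac mN}+\frac m{(N\log J)^{1/2+\alpha}}\right\}\le\mathcal R_\alpha(v)\le C\min\left\{1,\sqrt{\frac mN}+\frac m{N^{1/2+\alpha}}\right\}.
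$$

Suppose that $o$ and $v$ are the ends of the path and $m\asymp N^\zeta$. Then uniformly consistent estimation is possible if $\zeta<\min\{1,1/2+\alpha\}$ and impossible if $\zeta>\min\{1,1/2+\alpha\}$. The additive rate is attainable for all $\zeta<1$ if and only if $\alpha\ge1/2$.

For distant cells, the rest of the graph hardly matters.

**Corollary 2.** *Let $\alpha<1/2$. Suppose that some shortest chain from $o$ to $v$ has at least $2N$ individuals on each link, that $d\le C_0N$, and that $m=m(v)\ge N^{2\alpha}$. Then, with $c$ depending also on $C_0$,*

$$
c\min\{1,m(N\log J)^{-1/2-\alpha}\}\le\mathcal R_\alpha(v)\le C\min\{1,mN^{-1/2-\alpha}\}.
$$

In this case, all observations outside one shortest chain improve the worst-case error by at most a logarithmic factor.

**Example 1 (experience).** Suppose that $X_1\in\{0,\dots,K\}$, $X_2-X_1\in\{1,2\}$, and $\bar x=0$. There are no stayers, the graph is a path, and $m(1,x)=2x$. With $2N$ individuals per link and $\alpha=0$, the error at $x$ is $\min\{1,x/\sqrt N\}$ up to a logarithmic factor, compared with $\sqrt{x/N}$ in the additive model. The same graph describes a rotating panel in which each cohort is observed in two consecutive periods. There, the cells are periods and the links are cohorts.

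**Example 2 (three regressors).** Suppose that $X_1$ ranges over the points of $\{0,\dots,K\}^3$ with even coordinate sum, and $X_2$ over the neighbors of $X_1$ in this box. Let $\bar x=0$, and let each link contain $2N$ individuals. Resistances in a three-dimensional box are bounded (Lyons and Peres, 2016, Chapter 2), so $R(v)\le C/N$. Hence, the additive model has error $O(N^{-1/2})$ at each cell, whatever $K$ is. By contrast, for any $\alpha$, if $K\asymp N^\zeta$ with $\zeta>1/2+\alpha$, then Theorem 2 bounds the risk at the far corner away from zero.

## 5 Links with Few Individuals

When the regressors take many values, a cell may be large even though each link contains a single individual. The distributions in (2) then cannot be estimated. Because Theorem 2 involves only the size of the cells, it leaves room for an estimator that pools links.

For a vector of thresholds $y=(y_v)$, define

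$$
D_v(y)\equiv\sum_{(i,t):\,v_{it}=v}\Big(\mathbf 1\{Y_{it}\le y_v\}-\mathbf 1\{Y_{i,3-t}\le y_{v_{i,3-t}}\}\Big).
$$

Under Assumptions M1 and M2, this sum has mean zero at $y=(g_v(0))$. It is the moment condition of Ishihara (2020) with cell indicators as instruments.

The sample equations can be solved exactly. Set $y_o=0$ and $y_v=-\infty$ for $v\ne o$. As long as $D_v(y)<0$ for some $v\ne o$, raise $y_v$ to the next outcome observed in cell $v$. Such an outcome exists, because otherwise $D_v(y)\ge0$.

With probability one, there are no ties within cells. Each move then raises $D_v$ by one and lowers one other $D_w$ by one, so $D_v\le0$ for all $v\ne o$ throughout. After at most $2n$ moves, the procedure stops at a vector $\tilde y$. Because $\sum_vD_v=0$, we have $D_v(\tilde y)=0$ for all $v$.

This procedure resembles the cycle popping of Propp and Wilson (1998). In the difference-in-differences design, it returns the empirical quantile–quantile maps of Athey and Imbens (2006).

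Let $\lambda\equiv\min\{\mathcal E(h):\sum_vh_v=0,\ \sum_vh_v^2=1\}$ denote the algebraic connectivity of the design.

**Theorem 3.** *Under Assumptions M1–M3 with $\alpha=0$, for every connected design with $n\ge2$,*

$$
E\Big[\max_v|\tilde y_v-g_v(0)|\wedge1\Big]\le C\log J\sqrt{\frac{\log n}{\lambda}}.
$$

The proof uses De Giorgi's level-set iteration. Yang and Ma (2026) obtain entrywise bounds in terms of algebraic connectivity for parametric models of pairwise comparisons. Here, each cell and each link has its own unknown function.

**Example 3 (one individual per link).** Arrange the cells in layers $0,\dots,m$ of $\ell$ cells each, with $m\ge2$ and with the periods alternating. Join every two cells in consecutive layers by one individual. Let $o$ be in the first layer and $v$ in the last. Then $m(v)=m$ and $d=2\ell$.

On vectors that are constant within layers, the eigenvalues of $\mathcal E$ are $\ell$ times those of a path. Its other eigenvalues are $\ell$ and $2\ell$. Hence, $\lambda\ge c\ell/m^2$, and Theorems 2 and 3 show that $\mathcal R_0(v)$ equals $\min\{1,m/\sqrt\ell\}$ up to powers of $\log n$. On the other hand, an evenly spread unit flow gives $R(v)\le2/\ell+m/\ell^2$. Thus, the additive model can be estimated across about $\ell^2$ layers, and model (1) across about $\sqrt\ell$ layers.

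## 6 Conclusion

This paper measured the cost of each step in the identification argument for time-varying nonseparable panel data models. In addition to the sampling error of the additive model, every estimator incurs a worst-case error that is linear in the distance from the reference cell. On a single chain, this term changes the polynomial rate exactly when the densities have Hölder smoothness below one half. In designs with many chains, it can dominate at any smoothness.

Some questions remain open. Our bounds on a chain can differ by a logarithmic factor when $\alpha\le1/2$. For general graphs, we have matched the lower bound, up to logarithmic factors, only in the setting of Corollary 2 and when $\alpha=0$ and $\lambda\ge cd/m(v)^2$. We have not treated continuous regressors or individuals observed in more than two periods.

## Appendix 1: Proofs

Throughout, $Z$ is a standard normal variable and $\Phi$ is its distribution function.

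**Proof of Theorem 1.** We may assume that $\alpha\le1$ and $m\le N$. Let $\sigma\equiv N^{-1/2}$, let $F_j$ be the distribution function on link $j$, and put $\hat a_j\equiv g_{v_j}^{-1}(\hat y_j)$. Given the earlier links, $F_j(\hat a_j)$ is distributed as the variable $P$ of Lemma 1 with $p=F_j(\hat a_{j-1})$. If $|\hat a_{j-1}|\le1$, then $p\in[1/L,1-1/L]$ by Assumption M3.

Let $\psi$ satisfy $\psi'(p)=\{2p(1-p)\}^{-1/2}$ on this interval, with $\psi'$ continuous and constant outside it. Because $\psi'$ is bounded and Lipschitz, Lemma 1 gives

$$
\|\psi(P)-\psi(p)-\sigma Z\|_{L^2}\le C\sigma^2. \tag{6}
$$

Let $\bar F_j$ be the continuously differentiable function that equals $F_j$ on $I$ and is affine on either side of $I$. Put $\Lambda_j\equiv\psi\circ\bar F_j$. Then $1/\Lambda_j'$ lies in $[c,C]$, and it is $\alpha$-Hölder on $\mathbb R$ with constant $C$ when $\alpha>0$.

We define an auxiliary sequence with $a_0=0$. If $|a_{j-1}|\le1$, draw $(P_j,Z_j)$ as in Lemma 1 with $p=F_j(a_{j-1})$, and set $a_j=\bar F_j^{-1}(P_j)$. Otherwise, draw a standard normal $Z_j$ and set $a_j=\Lambda_j^{-1}(\Lambda_j(a_{j-1})+\sigma Z_j)$. By (6), this sequence satisfies recursion (12) of Lemma 3.

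The sequences $(a_j)$ and $(\hat a_j)$, killed on leaving $[-1,1]$, have the same distribution. The loss is at most $L|\hat a_m|$ if there is no exit, and at most one otherwise. Hence, the risk is at most $L\,E\max_j|a_j|$.

If $\alpha=0$, then $E|a_j-a_{j-1}|\le C\sigma$, and the result follows by summation. If $\alpha>0$, we apply Lemma 3. Its quantity $\kappa$ is at most $C\sigma^{1+2\alpha}$, $C\sigma^2\log(2m)$, and $C\sigma^2$ for $\alpha<1/2$, $\alpha=1/2$, and $\alpha>1/2$, respectively. In the last case, we use $m\sigma^2\le\sigma\sqrt m$. ∎

**Proof of Theorem 2.** In all models below, the $2n$ variables $U_{it}$ are independent. Put $m\equiv m(v)$ and $\sigma\equiv d^{-1/2}$.

*Step 1: the resistance term.* Let $h$ attain the minimum in (3). By truncation, we may take $0\le h\le1$. Let $\tau\equiv\min\{1,\sqrt{R(v)}\}$. For $j=0,1$, consider

$$
g_w(u)=u+j\tau h_w,\qquad F_e(u)=\Phi(u+j\tau h_{w_1}),
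$$

where $w_1$ is the period-1 cell of link $e$. Then $Y_{i1}\sim N(0,1)$ and $Y_{i2}\sim N(j\tau(h_{v_{i2}}-h_{v_{i1}}),1)$. The Kullback–Leibler divergence between the two models is $\tau^2/(2R(v))\le1/2$. Pinsker's inequality and the two-point bound give

$$
\mathcal R_\alpha(v)\ge\tau/4\ge\sigma/4. \tag{7}
$$

*Step 2: two families of models.* Apply Lemma 4 with

$$
\rho\equiv\frac{\sigma}{2\sqrt{\log(100J)}},\qquad \epsilon\equiv\epsilon_0\min\{\rho^\alpha,(m\rho)^{-1/2}\}.
$$

The resulting $\gamma$ satisfies

$$
\epsilon_0^2\min\{1,m\rho^{1+2\alpha}\}\le m\gamma\le1. \tag{8}
$$

Let $\mu(w)\equiv m(w)$ if $m(w)\le m$. Otherwise, let $\mu(w)$ be the element of $\{m-1,m\}$ with the same parity as $m(w)$. Because the graph is bipartite, $\mu$ changes by exactly one across each link. For a link $e$ with cells $w_1$ and $w_2$ in periods 1 and 2, write $k\equiv\mu(w_1)$ and $s\equiv\mu(w_2)-k\in\{+1,-1\}$.

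Both families are indexed by vectors $(\theta_w)$ with $\theta_o=0$. In family 0, $\theta_w\in4\delta\mathbb Z$ and

$$
g_w(u)=u+\theta_w,\qquad F_e=\Phi\circ A_s.
$$

In family 1, $\theta_w\in-\mu(w)\delta+4\delta\mathbb Z$ and

$$
g_w(u)=\begin{cases}u+\theta_w-\mu(w)\gamma & \text{in period 1},\\ W^{-1}(u+\theta_w-\mu(w)\gamma) & \text{in period 2},\end{cases}
$$

$$
F_e(u)=\Phi\big(A_s(u-k(\delta+\gamma))+k\delta\big).
$$

These models have the form (4), and Assumptions M1 and M2 hold. In family $j$, we have $\Phi^{-1}(F_e(u))=u-jk\gamma+r(u)$, where $0\le k\gamma\le1$. By Lemma 4, $|r'|\le1/2$ and $|r^{(p)}|\le C_p\epsilon\rho^{1-p}$ for all $p\ge0$. By interpolation, $\|r'\|_{C^\alpha}\le C\epsilon\rho^{-\alpha}\le C$, with constants depending only on $\alpha$. Hence, Assumption M3 holds when $L$ is large enough.

*Step 3: the distribution of the data.* We claim that, in both families and for both cells $w$ of a link $e$,

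$$
F_e(g_w^{-1}(y))=\Phi(A_s(y)-\theta_w). \tag{9}
$$

In family 0, this holds because $A_s$ commutes with shifts in $4\delta\mathbb Z$. In family 1, write $\theta_w=-\mu(w)\delta+\xi$ with $\xi\in4\delta\mathbb Z$. For $w=w_1$, the argument of $\Phi$ on the left-hand side is

$$
A_s(y-\xi)+k\delta=A_s(y)-\theta_w.
$$

For $w=w_2$, it follows from (5) that this argument is

$$
A_s\big(W(y)+s(\delta+\gamma)-\xi\big)+k\delta=A_s(y)+(k+s)\delta-\xi=A_s(y)-\theta_w.
$$

This proves (9). Transform the outcomes on each link by its function $A_s$. This bijection is the same in both families, and the transformed outcomes in cell $w$ are independent $N(\theta_w,1)$ variables.

*Step 4: the priors.* In each family, draw the $\theta_w$, $w\ne o$, independently from their lattices, with probabilities proportional to $\exp(-\theta^2/(2\sigma^2))$. We bound the total variation distance between the two mixtures. We may suppose that each cell has exactly $d$ observations, because adding observations cannot decrease this distance. The cell means are then sufficient, independent, and distributed as $\theta_w+\sigma Z$.

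In Lemma 5, we have $\eta\le2/(100J-1)\le1/(48J)$. Hence, the two distributions of each cell mean are within distance $4\eta$, and the two mixtures are within distance $4\eta J\le1/12$.

Let $E_j$ denote expectation under mixture $j$. Because $m\gamma\le1$, every estimator satisfies

$$
E_0[\,|\hat g|\wedge1]+E_1[\,|\hat g+m\gamma|\wedge1]\ge\tfrac{11}{12}m\gamma.
$$

Lemmas 4 and 5 give $E_j|g_v(0)+jm\gamma|\le2\sigma+C\epsilon\rho\le C\sigma$. Therefore, $2\mathcal R_\alpha(v)\ge\frac{11}{12}m\gamma-C\sigma$. By (7), this implies $m\gamma\le C\mathcal R_\alpha(v)$. The theorem now follows from (7) and (8). ∎

**Proof of Corollaries 1 and 2.** On a path, $R(v)=m/(2N)$ and $d\le4N$. If $m\ge N^{2\alpha}$, then $\sqrt{m/N}\le mN^{-1/2-\alpha}$. With these facts, both results follow from Theorems 1 and 2. ∎

**Proof of Theorem 3.** Let $a_v\equiv g_v^{-1}(\tilde y_v)$, with $a_v=-\infty$ if $\tilde y_v=-\infty$. Then $a_o=0$, and every other finite $a_v$ is one of the $U_{it}$ in cell $v$. Let $\mathcal G$ be the set of multiples of $n^{-3}$ in $[-1,1]$. Define $\bar a_v\in\mathcal G$ by rounding $a_v$ up to a multiple of $n^{-3}$ and then truncating to $[-1,1]$.

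With probability at least $1-2L/n$, no cell has two unobservables in $I$ within distance $n^{-3}$. On this event, every unobservable $U$ in cell $v$ satisfies

$$
\begin{aligned}
\mathbf 1\{U\le a_v\}&\ge\mathbf 1\{U\le\bar a_v\}\quad\text{if }\bar a_v>-1,\\
\mathbf 1\{U\le a_v\}&\le\mathbf 1\{U\le\bar a_v\}\quad\text{if }\bar a_v<1.
\end{aligned} \tag{10}
$$

For $h\in\mathcal G^J$, define

$$
S(h)\equiv\sum_{i=1}^n(h_{v_{i1}}-h_{v_{i2}})\big(\mathbf 1\{U_{i1}\le h_{v_{i1}}\}-\mathbf 1\{U_{i2}\le h_{v_{i2}}\}\big).
$$

Assumptions M1 and M3 give $ES(h)\ge\mathcal E(h)/L$. By Hoeffding's inequality,

$$
\Pr(S(h)\le0)\le\exp\{-\mathcal E(h)/(2L^2)\}.
$$

For $s\ge1$, at most $J^s(3n^3)^{s+1}\le n^{12s}$ vectors $h$ are constant outside some set of $s$ cells. Hence, with probability at least $1-2/n$, for all $s\ge1$, every such vector with $S(h)\le0$ satisfies $\mathcal E(h)\le26L^2s\log n$. We work on the intersection of these two events.

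Fix $z\in\mathcal G$, and let $h$ be either $\bar a\vee z$ or $\bar a\wedge z$. If $h_v>h_w$, then $\bar a_v\ge h_v>h_w\ge\bar a_w$. Applying (10) term by term, we obtain

$$
S(h)\le\sum_{i=1}^n(h_{v_{i1}}-h_{v_{i2}})\big(\mathbf 1\{U_{i1}\le a_{v_{i1}}\}-\mathbf 1\{U_{i2}\le a_{v_{i2}}\}\big)=\sum_vh_vD_v(\tilde y)=0.
$$

Let $s(z)\equiv\#\{v:\bar a_v>z\}$, and suppose that $s(z)\le J/2$. By the Cauchy–Schwarz inequality, any vector $f$ that vanishes on at least half of the cells satisfies $\mathcal E(f)\ge\frac\lambda2\sum_vf_v^2$. Taking $f=(\bar a-z)_+$ gives, for $\Delta>0$,

$$
\tfrac\lambda2\Delta^2s(z+\Delta)\le\mathcal E(\bar a\vee z)\le26L^2s(z)\log n.
$$

Let $\Delta$ be the smallest multiple of $n^{-3}$ that is at least $11L\sqrt{\log n/\lambda}$. Then $s(z+\Delta)\le s(z)/2$. Starting from a median of $\bar a$ in $\mathcal G$, we reach $s=0$ within $\lceil\log_2J\rceil$ steps. The same argument applies below the median. Because $\bar a_o=0$, we conclude that $\max_v|\bar a_v|\le2\Delta\lceil\log_2J\rceil$.

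Finally, the loss in cell $v$ is at most $L(|\bar a_v|+n^{-3})$. The rounding errors and the exceptional probabilities are absorbed in the bound because $\lambda\le2n$. ∎

## Appendix 2: Auxiliary Lemmas

**Lemma 1.** *Let $p\in[1/L,1-1/L]$ and $K\sim\mathrm{Binomial}(N,p)$. Let $P$ be the $(K\vee1)$-th smallest of $N$ independent uniform variables that are independent of $K$. Then $P$ can be coupled with $Z$ so that*

$$
\big\|P-p-\sqrt{2p(1-p)/N}\,Z\big\|_{L^2}\le C/N.
$$

*Proof.* We use the following result of Rio (2009). A sum of any number of independent copies of a centered variable $\xi$ can be coupled with a centered normal variable of the same variance so that their $L^2$ distance is at most $C(E\xi^4/E\xi^2)^{1/2}$, where $C$ is universal.

Put $k\equiv K\vee1$ and $\bar p\equiv k/(N+1)$. Rio's result gives $\bar p=p+\sqrt{p(1-p)/N}\,Z'+O_{L^2}(1/N)$ with $Z'$ standard normal.

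Given $K$, write $P=S/T$ with $T=S+S'$, where $S$ and $S'$ are independent gamma variables with shapes $k$ and $N+1-k$. Then

$$
P-\bar p=\frac{(1-\bar p)(S-k)-\bar p\,(S'-(N+1-k))}{N+1}+(P-\bar p)\Big(1-\frac T{N+1}\Big).
$$

Because $P$ and $T$ are conditionally independent, the last term is $O_{L^2}(1/N)$. Applying Rio's result to $S$ and $S'$ gives

$$
P=\bar p+\sqrt{\bar p(1-\bar p)/(N+1)}\,Z''+O_{L^2}(1/N),
$$

where $Z''$ is standard normal and independent of $(K,Z')$. Finally, $|\sqrt{\bar p(1-\bar p)}-\sqrt{p(1-p)}|\le C|\bar p-p|=O_{L^2}(N^{-1/2})$. Take $Z=(Z'+Z'')/\sqrt2$. ∎

In Lemmas 2 and 3, we have $0<\alpha\le1$ and $0<\sigma\le1$, and the constants depend only on $(\alpha,C_0)$. We call $\Lambda:\mathbb R\to\mathbb R$ *regular* if $q\equiv1/\Lambda'$ takes values in $[1/C_0,C_0]$ and is $\alpha$-Hölder with constant $C_0$. We write $G_\tau b(x)\equiv Eb(x+\sqrt\tau Z)$.

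**Lemma 2.** *Let $\Lambda$ be regular. Define $\phi_z(x)\equiv\Lambda^{-1}(\Lambda(x)+z)$ and $b(x)\equiv E\phi_{\sigma Z}(x)-x$. Then*

$$
|\phi_z(x)-x-q(x)z|\le C|z|^{1+\alpha},\qquad|b|\le C\sigma^{1+\alpha},\qquad|b'|\le C\sigma^\alpha.
$$

*Moreover, if $h\ge\sigma$ and $\tau,\tau'\in[h^2/C_0^2,C_0^2h^2]$, then $|G_\tau b|\le C\sigma^2h^{\alpha-1}$ and*

$$
|G_\tau b(x)-G_{\tau'}b(x')|\le C\sigma^2h^{\alpha-1}\left(\frac{|x-x'|}h+\frac{|\tau-\tau'|}{h^2}\right). \tag{11}
$$

*Proof.* The first three bounds follow from $\partial_z\phi_z=q(\phi_z)$ and

$$
\phi_z'(x)=q(\phi_z(x))/q(x)=1+O(|z|^\alpha).
$$

Next, we construct an antiderivative of $b$. Because $\phi_{-z}=\phi_z^{-1}$, the function

$$
H_z(x)\equiv\int_{\phi_{-z}(x)}^x(\phi_z(y)-x)\,dy=\int_x^{\phi_z(x)}(w-x)\phi_{-z}'(w)\,dw
$$

has derivative $\phi_z(x)+\phi_{-z}(x)-2x$. By the symmetry of $Z$, the function $B\equiv\frac12EH_{\sigma Z}$ satisfies $B'=b$. The second expression for $H_z$ gives $H_z(x)=\frac12q(x)^2z^2+O(|z|^{2+\alpha})$. Hence,

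$$
|B(y)-B(x)|\le C\sigma^2(|y-x|+\sigma)^\alpha.
$$

Let $\varphi_\tau$ be the $N(0,\tau)$ density. For $k=0,1,2$, integration by parts gives

$$
|\partial_x^kG_\tau b(x)|=\Big|\int(B(y)-B(x))\,\varphi_\tau^{(k+1)}(x-y)\,dy\Big|\le C\sigma^2h^{\alpha-1-k}.
$$

The remaining claims follow because $\partial_\tau G_\tau b=\frac12\partial_x^2G_\tau b$. ∎

**Lemma 3.** *Let $\Lambda_1,\dots,\Lambda_m$ be regular, and let $m\sigma^2\le1$. Suppose that $(a_j,Z_j)$ is adapted to a filtration $(\mathcal F_j)$, that $Z_j$ is standard normal and independent of $\mathcal F_{j-1}$, and that*

$$
a_0=0,\qquad a_j=\Lambda_j^{-1}(\Lambda_j(a_{j-1})+\sigma Z_j)+\xi_j,\qquad E[\xi_j^2\mid\mathcal F_{j-1}]\le C_0\sigma^4. \tag{12}
$$

*Then $E\max_j|a_j|\le C(\sigma\sqrt m+m\kappa)$, where*

$$
\kappa\equiv\sigma^2\sum_{i\ge0:\,2^i\le m}(\sigma2^{i/2})^{2\alpha-1}.
$$

*Proof.* Let $E_s$ and $\|\cdot\|_s$ denote the conditional expectation and conditional $L^2$ norm given $\mathcal F_s$. Let $q_j$ and $b_j$ correspond to $\Lambda_j$ as in Lemma 2. For $1\le k\le m$, put $h_k\equiv\sigma\sqrt k\le1$.

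Define the accumulated bias $B_{s,t}\equiv\sum_{j=s+1}^tb_j(a_{j-1})$. Let $V(k)$ and $\omega(k)$ be the smallest constants such that, almost surely,

$$
\|B_{s,t}\|_s\le V(k),\qquad|E_sB_{s,t}|\le\omega(k)\qquad\text{whenever }0\le t-s\le k.
$$

Splitting an interval in two and expanding the square gives $V(2k)^2\le2V(k)^2+2V(k)\omega(k)$. Hence,

$$
V(2k)\le\sqrt2\,V(k)+\omega(k). \tag{13}
$$

Below, $k\le m$ is a power of two. Define

$$
\nu(k)\equiv1+\max_{i\ge0:\,2^i\le k}V(2^i)/h_{2^i}^{1+\alpha}.
$$

By Lemma 2, $\nu(1)\le C$.

*Step 1: a Gaussian approximation.* By Lemma 2,

$$
a_j-a_{j-1}=\sigma q_j(a_{j-1})Z_j+\eta_j+b_j(a_{j-1})+\xi_j, \tag{14}
$$

where $E_{j-1}\eta_j=0$ and $\|\eta_j\|_{j-1}\le C\sigma^{1+\alpha}$. Thus, for $0\le t-s\le k$,

$$
\|a_t-a_s\|_s\le Ch_k+V(k)\le C\nu(k)h_k. \tag{15}
$$

Let $\tilde a_{s,t}\equiv a_s+\sigma\sum_{j=s+1}^tq_j(a_s)Z_j$. By (15) and Jensen's inequality, $\|q_j(a_{j-1})-q_j(a_s)\|_s\le C\nu(k)h_k^\alpha$ for $s<j\le t$. Summing (14) and using the orthogonality of martingale differences, we obtain

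$$
\|a_t-\tilde a_{s,t}\|_s\le C\nu(k)h_k^{1+\alpha}+Ch_k\sigma^\alpha+V(k)+Ch_k^2\le C\nu(k)h_k^{1+\alpha}. \tag{16}
$$

*Step 2: averaging of the bias.* Fix $t<m$ and write $b=b_{t+1}$. For $r\le t$, define

$$
\tau_r(x)\equiv\sigma^2\sum_{j=r+1}^tq_j(x)^2,\qquad\Gamma_r\equiv G_{\tau_r(a_r)}b(a_r).
$$

Then $\Gamma_t=b(a_t)$ and $\Gamma_{t-1}=E_{t-1}b(\tilde a_{t-1,t})$. The bound on $b'$ and (16) give

$$
|E_{t-1}\Gamma_t-\Gamma_{t-1}|\le C\sigma^{1+2\alpha}.
$$

Next, let $r=t-k$ and $r'=t-2k\ge0$. Because Gaussian variances add,

$$
\Gamma_{r'}=E_{r'}\,G_{\tau_r(a_{r'})}b(\tilde a_{r',r}).
$$

We also have $|\tau_r(a_r)-\tau_r(a_{r'})|\le Ch_k^2|a_r-a_{r'}|^\alpha$. Hence, (11), (15), and (16) give

$$
|E_{r'}\Gamma_r-\Gamma_{r'}|\le C\nu(k)\sigma^2h_k^{2\alpha-1}.
$$

Now suppose that $2^p\le t-s<2^{p+1}$. We telescope along $t,t-1,t-2,t-4,\dots,t-2^p$ and bound $\Gamma_{t-2^p}$ by Lemma 2. Because $\kappa\ge\sigma^{1+2\alpha}$, this yields

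$$
|E_sb_{t+1}(a_t)|\le C\sigma^2h_{t-s}^{\alpha-1}+C\nu(2^p)\kappa.
$$

For $t=s$, we use $|b|\le C\sigma^{1+\alpha}$. Summing over $t$ gives

$$
\omega(k)\le Ch_k^{1+\alpha}+C\nu(k)k\kappa. \tag{17}
$$

*Step 3: induction.* By (13) and (17), there is a constant $C_1$ such that, for $2k\le m$,

$$
\frac{V(2k)}{h_{2k}^{1+\alpha}}\le\left(2^{-\alpha/2}+C_1\frac{k\kappa}{h_k^{1+\alpha}}\right)\nu(k)+C_1.
$$

Choose $c_1>0$ with $\vartheta\equiv2^{-\alpha/2}+C_1c_1<1$. Let $k^*$ be the smallest $k\in\{1,2,4,\dots\}$ such that $2k>m$ or $k\kappa>c_1h_k^{1+\alpha}$. Then $k^*\le m$, and induction gives

$$
\nu(k^*)\le\max\{\nu(1),(1+C_1)/(1-\vartheta)\}\le C.
$$

Hence, $V(k^*)\le Ch_{k^*}^{1+\alpha}$. If $2k^*>m$, then $V(m)\le2V(k^*)\le Ch_m$. Otherwise, $V(k^*)\le Ck^*\kappa$, so that $V(m)\le\lceil m/k^*\rceil V(k^*)\le Cm\kappa$.

In both cases, (14) gives $\|a_m-a_s\|_s\le C(h_m+m\kappa)$ for every $s$. Therefore, $|a_s|\le|E_sa_m|+C(h_m+m\kappa)$. Doob's inequality for the martingale $E_sa_m$ completes the proof. ∎

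**Lemma 4.** *There are universal constants $\epsilon_0\in(0,1/4]$ and $C_p$ with the following property. Let $\rho>0$ and $0<\epsilon\le\epsilon_0$, and put $\delta\equiv\pi\rho/2$ and $\gamma\equiv2\rho\arctan\epsilon^2$. Then there are increasing bijections $A_+$, $A_-$, and $W$ of $\mathbb R$ that satisfy (5). Each of $A_+$, $A_-$, $W$, and $W^{-1}$ has the form $y+r(y)$, where $r$ has period $4\delta$, $|r'|\le1/2$, and $|r^{(p)}|\le C_p\epsilon\rho^{1-p}$ for all $p\ge0$.*

*Proof.* By scaling, we may take $\rho=1$. For complex $z$ with $|z|\le1/2$, define

$$
M_z(y)\equiv y+2\arg(1-ze^{-iy})=y-2\,\mathrm{Im}\sum_{k\ge1}\frac{z^ke^{-iky}}k.
$$

The function $M_z(y)-y$ has period $2\pi$, and its derivative of order $p$ is bounded by $C_p|z|$. We have $e^{iM_z(y)}=T_z(e^{iy})$, where $T_z(\zeta)\equiv(\zeta-z)/(1-\bar z\zeta)$. Because $T_z^{-1}=T_{-z}$, continuity in $z$ gives $M_z^{-1}=M_{-z}$.

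Take $z=\epsilon e^{i(\gamma/2-\pi/4)}$. A direct calculation gives

$$
T_{-z}(iT_z(\zeta))=\frac{i\{(1+i\epsilon^2)\zeta-(1+i)z\}}{(1-i\epsilon^2)-(1-i)\bar z\zeta}=e^{i(\pi/2+\gamma)}\,T_w(\zeta),
$$

where

$$
w=\frac{(1+i)z}{1+i\epsilon^2}=\frac{\sqrt2\,\epsilon}{\sqrt{1+\epsilon^4}}.
$$

Hence, $M_z^{-1}(M_z(y)+\pi/2)=M_w(y)+\pi/2+\gamma$ modulo $2\pi$. Both sides are continuous in $\epsilon$ and agree at $\epsilon=0$, so they are equal.

Put $A_+\equiv M_z$ and $W\equiv M_w$. This proves (5) for the plus sign. Because $w$ is real, $W$ is odd. Hence, $A_-(y)\equiv-A_+(-y)$ satisfies (5) for the minus sign. ∎

**Lemma 5.** *Let $\theta$ take values in a translate $\mathcal L$ of $2\pi\rho\mathbb Z$, with probabilities proportional to $\exp(-\theta^2/(2\sigma^2))$, independently of $Z$. Suppose that*

$$
\eta\equiv2\sum_{k\ge1}\exp\{-k^2\sigma^2/(4\rho^2)\}\le1/3.
$$

*Then the distribution of $\theta+\sigma Z$ is within total variation distance $2\eta$ of $N(0,2\sigma^2)$, and $E|\theta|\le2\sigma$.*

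*Proof.* Let $\varphi_\tau$ be the $N(0,\tau)$ density. The density of $\theta+\sigma Z$ at $x$ is

$$
\varphi_{2\sigma^2}(x)\,\frac{\sum_{l\in\mathcal L}\varphi_{\sigma^2/2}(l-x/2)}{\sum_{l\in\mathcal L}\varphi_{\sigma^2}(l)}.
$$

By Poisson summation, each sum multiplied by $2\pi\rho$ lies in $[1-\eta,1+\eta]$. Hence, the ratio lies in $[1-2\eta,2]$. The lower bound gives the first claim. The upper bound gives $E\theta^2\le E(\theta+\sigma Z)^2\le4\sigma^2$. ∎

## References

Abrevaya, J. (1999): "Leapfrog Estimation of a Fixed-Effects Model with Unknown Transformation of the Dependent Variable," *Journal of Econometrics*, 93, 203–228.

Athey, S. and G. W. Imbens (2006): "Identification and Inference in Nonlinear Difference-in-Differences Models," *Econometrica*, 74, 431–497.

Bellégo, C., D. Benatia, and V. Dortet-Bernadet (2024): "The Chained Difference-in-Differences," arXiv:2301.01085.

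Chen, Z. (2026): "Changes-in-Changes with a Continuous Treatment," arXiv:2612.32154.

Ghys, É. (2001): "Groups Acting on the Circle," *L'Enseignement Mathématique*, 47, 329–407.

Ishihara, T. (2020): "Identification and Estimation of Time-Varying Nonseparable Panel Data Models without Stayers," *Journal of Econometrics*, 215, 184–208; arXiv:1712.09222.

Ishihara, T. (2023): "Panel Data Quantile Regression for Treatment Effect Models," *Journal of Business & Economic Statistics*, 41, 720–736; arXiv:2001.04324.

Jochmans, K. and M. Weidner (2019): "Fixed-Effect Regressions on Network Data," *Econometrica*, 87, 1543–1560.

Lê, K. (2020): "A Stochastic Sewing Lemma and Applications," *Electronic Journal of Probability*, 25, no. 38.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

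Lyons, R. and Y. Peres (2016): *Probability on Trees and Networks*, Cambridge University Press.

Micciancio, D. and O. Regev (2007): "Worst-Case to Average-Case Reductions Based on Gaussian Measures," *SIAM Journal on Computing*, 37, 267–302.

Neyman, J. and E. L. Scott (1948): "Consistent Estimates Based on Partially Consistent Observations," *Econometrica*, 16, 1–32.

Peligrad, M. and S. Utev (2005): "A New Maximal Inequality and Invariance Principle for Stationary Sequences," *Annals of Probability*, 33, 798–815.

Propp, J. G. and D. B. Wilson (1998): "How to Get a Perfectly Random Sample from a Generic Markov Chain and Generate a Random Spanning Tree of a Directed Graph," *Journal of Algorithms*, 27, 170–217.

Rio, E. (2009): "Upper Bounds for Minimal Distances in the Central Limit Theorem," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45, 802–817.

Sinitsyn, N. A. (2009): "The Stochastic Pump Effect and Geometric Phases in Dissipative and Stochastic Systems," *Journal of Physics A*, 42, 193001.

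Yang, Y. and C. Ma (2026): "Graph-Monotone Entrywise Guarantees for MLE and Rank Centrality on General Comparison Graphs," arXiv:2610.09030.
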